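# A Study of Sharp Convergence Rates in Distributionally Robust Multistage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how fast the data-driven risk-averse multistage stochastic program (RMSP) with $L_\infty$ ambiguity sets approaches the program under the true distribution. Huang, Zhou and Guan proved convergence for a fixed instance, without a rate. For every horizon, true distribution, and choice of sample sizes and radii, we give an explicit quantity that equals the worst-case error over programs up to universal constants. It governs both the optimal value and the true cost of the robust policy. This yields a necessary and sufficient condition for consistency when the horizon and the supports grow, and shows when robust solutions become exactly optimal. In addition, we find the least conservatism of any stagewise ambiguity sets that certify an upper bound for all programs. With $T$ stages and $R$ scenarios per stage, $L_\infty$ balls need order $T^2R^2$ samples per stage, up to logarithms, however their radii are tuned. Suitable boxes, which admit the same expectation and CVaR reformulation, need only order $TR$.

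## 1 Introduction

The multistage stochastic program (MSP) models decisions that alternate with observations of random parameters [17]. A standard application is hydrothermal scheduling, where long horizons are handled by stochastic dual dynamic programming (SDDP) [13]. In such applications the distributions are estimated from historical records, and the number of records per stage can be comparable to the number of stages.

Distributionally robust models protect against the estimation error by taking a worst-case expectation at each stage [9]. Building on the two-stage model of Jiang and Guan [10], Huang, Zhou and Guan [8] studied an RMSP whose ambiguity sets are $L_\infty$ balls around empirical distributions. They rewrote each worst-case expectation in terms of an expectation and a conditional value at risk (CVaR). Their main theorem states that the optimal value and solutions of a fixed RMSP converge to those of MSP as the samples grow and the radii vanish.

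Quantitative results have since appeared for related models. Zhang and Sun [22] prove out-of-sample guarantees for stagewise Wasserstein balls, and bound the conservatism by a weighted sum of the radii. Gao, Arora and Huang [7] treat the nested distance. Ramani and Ghate [16] and Ramani [15] obtain consistency and upper bounds on the rate for robust Markov decision processes with general distances. Limit theorems for static robust problems are given in [6]. Without robustness, Shapiro and Homem-de-Mello [18] prove exact recovery of solutions for piecewise linear problems, and Wan et al. [21] find the minimax regret under finitely supported exogenous noise, up to logarithms. The shape of ambiguity sets is optimized in [4, 14]. To our knowledge, no matching bounds are known for the error of RMSP at a given distribution and given radii, or for the conservatism of the best stagewise ambiguity sets.

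The closest probabilistic work is that of Avital, Kontorovich, Vershynin and Zou [2], and of Smirnov [19] for Bernoulli marginals. They characterize, up to constants, the total variation distance between two given product measures. In RMSP there are three further difficulties. The worst-case distribution adapts to the history, the ambiguity sets are random, and the error must be exhibited by a linear program fixed before the data are drawn.

Our first contribution is a two-sided, non-asymptotic version of the theorem of [8], under the same assumptions (Theorem 1). The upper and lower bounds agree up to universal constants for each true distribution, and the lower bound is attained by small linear programs. Our second contribution is the exact order of the least conservatism of certified $L_\infty$ balls, boxes, and arbitrary stagewise sets, including logarithmic factors (Theorem 2). Sharpness refers throughout to the worst case over programs; an individual program may converge faster.

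Section 2 presents the model and its convergence analysis. Section 3 studies the calibration of ambiguity sets, and Section 4 concludes.

## 2 Risk-Averse Multistage Stochastic Program

In this section, we express the error of RMSP through a distance between distributions, estimate this distance for general ambiguity sets, and then treat the data-driven sets.

We number the stages $0,\dots,T$, so that $T$ counts the random stages. The parameters $\xi_t\in\{1,\dots,R_t\}$, $R_t\ge2$, are independent with true distributions $p_t$, and $P=\otimes_tp_t$. Zero probabilities are allowed. For the analysis in this section, scenarios are labeled so that $p_{t1}\le\dots\le p_{tR_t}$.

Let $\hat p_t$ be the empirical distribution of $N_t$ independent samples from $p_t$, and put $\hat P=\otimes_t\hat p_t$ and $\delta=\hat p-p$. Unless stated otherwise, the samples of different stages may be dependent. For example, one data set may be reused at every stage. For radii $d_t\in[0,1]$, the ambiguity sets of [8] are
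$$\mathcal D_t=\Big\{q\ge0:\ \max_r|q_r-\hat p_{tr}|\le d_t,\ \sum_rq_r=1\Big\}.\tag{1}$$
We write $Qf$ for the expectation of $f$ under $Q$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

### 2.1 Equivalent Reformulation

The RMSP is
$$\hat z=\min_{x_0}\mathbf c_0x_0+\max_{q_1\in\mathcal D_1}\mathbb E_{q_1}\Big[\min_{x_1}\mathbf c_1x_1+\dots+\max_{q_T\in\mathcal D_T}\mathbb E_{q_T}\big[\min_{x_T}\mathbf c_Tx_T\big]\Big],\tag{2}$$
subject to $\mathbf A_0x_0\ge\mathbf b_0$ and $\mathbf A_tx_t\ge\mathbf b_t-\mathbf B_tx_{t-1}$, where the stage-$t$ coefficients are functions of $\xi_t$. Let $\mathcal X$ be the polyhedron of nonanticipative policies that are feasible on every path. Let $F_x(\xi)$ be the total cost of policy $x$, which may include an additive constant.

**Assumption 1.** The set $\mathcal X$ is nonempty and bounded, recourse is relatively complete, and $0\le F_x\le1$ for all $x\in\mathcal X$.

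The last condition only fixes the unit of cost. If total costs range over an interval of another length, all errors below are multiplied by that length. We denote by $\mathfrak M$ the class of programs satisfying Assumption 1.

Let $\mathcal Q$ be the set of path distributions generated by kernels $q_t(\cdot\mid\xi_{<t})\in\mathcal D_t$, and put $\rho(f)=\max_{Q\in\mathcal Q}Qf$. Backward induction gives $\hat z=\min_{x\in\mathcal X}\rho(F_x)$. Let $\hat U$ be the set of minimizers, which contains every policy obtained by solving (2) stage by stage.

For MSP, put $h(x)=PF_x$, with minimum $z$ and set of minimizers $U$. The *gap* $\gamma>0$ of a program is the least value of $h(x)-z$ over vertices $x\notin U$ of $\mathcal X$, with $\gamma=\infty$ if $U=\mathcal X$. Finally, let
$$\Delta=\max_{Q\in\mathcal Q}\ \max_{0\le f\le1}|Qf-Pf|.$$
The last claim below adapts the polyhedral argument of [18].

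**Proposition 1.** *Every program in $\mathfrak M$ satisfies $|\hat z-z|\le\Delta$ and $h(x)-z\le2\Delta$ for $x\in\hat U$. If $2\Delta<\gamma$, then $\hat U\subseteq U$.*

*Proof.* The first two claims follow from $|\rho(F_x)-h(x)|\le\Delta$. Write any $x\notin U$ as $(1-\alpha)y+\alpha w$, where $\alpha\in(0,1]$, $y\in U$, and $w$ is a convex combination of nonoptimal vertices. For all $Q\in\mathcal Q$,
$$QF_x-QF_y=\alpha(QF_w-QF_y)\ge\alpha(\gamma-2\Delta)>0 .$$
Thus $\rho(F_x)>\rho(F_y)$, and $x\notin\hat U$. ∎

### 2.2 General Ambiguity Sets

In this subsection, the $\mathcal D_t$ are arbitrary nonempty compact sets of distributions. Sums without indices run over all pairs $(t,r)$. For an array $w=(w_{tr})$, define
$$\|w\|=\max_{a\in\Theta}\sum a_{tr}|w_{tr}|,\qquad \Theta=\Big\{a:\ 0\le a_{tr}\le1,\ \sum p_{tr}a_{tr}^2\le1\Big\}.$$
This norm is monotone in $|w|$ and is at most $\sum|w_{tr}|$. It is a form of the classical $K$-functional between $\ell_1$ and a weighted $\ell_2$ space, and we record two standard descriptions. Let $\varphi(g,y)=\max_{0\le a\le1}(ga-ya^2)$.

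**Proposition 2.** *We have*
$$\|w\|=\min_{\lambda\ge0}\Big\{\lambda+\sum\varphi(|w_{tr}|,\lambda p_{tr})\Big\},\tag{3}$$
$$\|w\|\le\min_S\Big\{\sum_{S}|w_{tr}|+\Big(\sum_{S^c}\frac{w_{tr}^2}{p_{tr}}\Big)^{1/2}\Big\}\le2\|w\|,\tag{4}$$
*where $S$ ranges over the sets of pairs that include all pairs with $p_{tr}=0$.*

*Proof.* Equality (3) is Lagrangian duality, as $a=0$ satisfies the quadratic constraint strictly. The left side of (4) follows from the Cauchy–Schwarz inequality.

For the right side, note that $\varphi(g,y)=g-y\ge g/2$ if $g\ge2y$, and $\varphi(g,y)=g^2/(4y)$ otherwise. Take an optimal $\lambda$ and $S=\{|w_{tr}|\ge2\lambda p_{tr}\}$, and use $\lambda+V/(4\lambda)\ge\sqrt V$. If $\lambda=0$, then $S^c$ is empty. ∎

Our lower bounds use costs that are computed by rotating a vector in the plane. Let $0<\eta\le1/10$, and let $\theta$ be a real array with $|\theta|/\eta\in\Theta$. Define
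$$\zeta_t=\sum_rp_{tr}e^{i\theta_{tr}},\qquad f_\theta(\xi)=\frac12+\frac12\operatorname{Im}\prod_{t=1}^T\frac{|\zeta_t|}{\zeta_t}e^{i\theta_{t\xi_t}}.$$
Then $0\le f_\theta\le1$, $Pf_\theta=1/2$, and $f_{-\theta}=1-f_\theta$.

**Proposition 3.** *Let $Q=\otimes_tq_t$ be any product distribution.*

*(a) If $\Gamma:=\sum|\theta_{tr}||q_{tr}-p_{tr}|\le\eta$, then $\big|2Qf_\theta-1-\sum\theta_{tr}(q_{tr}-p_{tr})\big|\le5\eta\Gamma$.*

*(b) We have $\rho(f_\theta)\le Qf_\theta+\frac12\sum_t\max_{q'\in\mathcal D_t}\sum_r|\theta_{tr}||q'_r-q_{tr}|$.*

*Proof.* (a) We have $|\zeta_t-1|\le\eta$ and $|\zeta_t|\ge1-\frac12\sum_rp_{tr}\theta_{tr}^2$. Hence $m:=\prod_t|\zeta_t|\in[1-\eta^2/2,1]$. Let $\Gamma_t$ be the stage-$t$ part of $\Gamma$, and put
$$s_t=\sum_r\theta_{tr}(q_{tr}-p_{tr}),\qquad w_t=\zeta_t^{-1}\sum_r(q_{tr}-p_{tr})(e^{i\theta_{tr}}-1).$$
Then $2Qf_\theta-1=m\operatorname{Im}\prod_t(1+w_t)$. Moreover, $|w_t|\le1.01\Gamma_t$ and $|\zeta_tw_t-is_t|\le\eta\Gamma_t/2$, so $|w_t-is_t|\le2\eta\Gamma_t$. With $W=\sum_t|w_t|\le1$,
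$$\Big|\prod_t(1+w_t)-1-\sum_tw_t\Big|\le e^W-1-W\le W^2\le2\eta\Gamma .$$
Thus $\operatorname{Im}\prod_t(1+w_t)$ is within $4\eta\Gamma$ of $\sum_ts_t$. The factor $m$ adds an error of at most $\eta^2\Gamma/2$.

(b) Let $V_t(\xi_{\le t})$ be the integral of $f_\theta$ over the later stages under $Q$. Then $V_t=\frac12+\frac12\operatorname{Im}(\kappa e^{i\theta_{t\xi_t}})$, where $|\kappa|\le1$ and $\kappa$ depends only on $\xi_{<t}$. For $Q'\in\mathcal Q$ with kernels $q_t'$, telescoping gives
$$Q'f_\theta-Qf_\theta=\sum_t\mathbb E_{Q'}\sum_r\big(q_t'(r\mid\xi_{<t})-q_{tr}\big)V_t(\xi_{<t},r).$$
The coefficients of the inner sum add up to zero. We may therefore drop the constant and replace $e^{i\theta_{tr}}$ by $e^{i\theta_{tr}}-1$, whose modulus is at most $|\theta_{tr}|$. ∎

For singleton sets, the next result is a constant-factor formula of the kind proved in [2, 19]. Its upper bound uses the summation of conditional variances familiar from reinforcement learning [3].

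**Proposition 4.** *Let $K=\max\{\|q-p\|:q_t\in\mathcal D_t\text{ for all }t\}$. Then $\frac1{40}\min\{1,K\}\le\Delta\le4K$.*

*Proof.* First, let $q$ and $a\in\Theta$ attain $K$. Apply Proposition 3(a) with $\eta=1/10$ and $\theta=\eta\,a\operatorname{sign}(q-p)/\max\{1,K\}$. This gives $Qf_\theta-Pf_\theta\ge\Gamma/4=\min\{1,K\}/40$.

Second, fix $Q\in\mathcal Q$ and $f$ with $|f|\le1/2$. Let $V_t(\xi_{\le t})$ be the integral of $f$ against the later kernels of $Q$. Let $\bar V_t$ and $\sigma_t^2$ be the mean and variance of $V_t(\xi_{<t},\cdot)$ under $p_t$. Put
$$e_t=V_{t-1}-\bar V_t=\sum_r\big(q_t(r\mid\xi_{<t})-p_{tr}\big)\big(V_t(\xi_{<t},r)-\bar V_t\big),\qquad G=\sum_t\mathbb E_P|e_t|.$$
Telescoping gives $|Qf-Pf|\le G$. With $s_t=(\mathbb E_P\sigma_t^2)^{1/2}$, it also gives
$$\sum_ts_t^2=\mathbb E_PV_T^2-V_0^2+\sum_t\mathbb E_P(V_{t-1}^2-\bar V_t^2)\le\tfrac14+G .$$

Define
$$\psi_t(s)=\max\Big\{\sum_ra_r|q_r-p_{tr}|:\ q\in\mathcal D_t,\ 0\le a\le1,\ \sum_rp_{tr}a_r^2\le s^2\Big\}.$$
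This function is nondecreasing, and scaling $a$ shows that $\psi_t(Ls)\le L\psi_t(s)$ for $L\ge1$. Hence $|e_t|\le\psi_t(\sigma_t)\le(1+\sigma_t/s_t)\psi_t(s_t)$, and so $\mathbb E_P|e_t|\le2\psi_t(s_t)$. The last bound also holds if $s_t=0$, since then $\sigma_t=0$ almost surely.

By the definition of $K$, we have $\sum_t\psi_t(s_t')\le K$ whenever $\sum_t(s_t')^2\le1$. Consequently,
$$G\le2K\max\Big\{1,\sqrt{1/4+G}\Big\}\le2K(1+G).$$
If $K\le1/4$, this yields $G\le4K$. Otherwise $\Delta\le1\le4K$. ∎

The lower bound used a product distribution. So allowing the worst-case distribution to depend on the history increases $\Delta$ by a factor of at most $160$, for any horizon.

### 2.3 Convergence Analysis

We now return to the sets (1). Put
$$n_t=\min\{N_t,1/d_t\},\qquad k_t=\Big\lceil\sum_r\min\{1,n_tp_{tr}\}\Big\rceil\in\{1,\dots,R_t\},$$
$$u_{tr}=d_t\,\mathbf 1\{r\le k_t\},\qquad v_{tr}=\min\Big\{p_{tr},\sqrt{p_{tr}/N_t}\Big\}\,\mathbf 1\{r<R_t\},$$
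and define the rate
$$\boxed{\ \varepsilon=\min\{1,\|u+v\|\}.\ }\tag{5}$$
The array $u$ measures robustness. The ball allows a mass of order $k_td_t$ to be moved, and this mass does most harm on the least likely scenarios. The array $v$ measures sampling error; compare [5]. By (4), errors on rare scenarios add linearly, while the others add in squares.

Let $Y=\max\{\|q-\hat p\|:q_t\in\mathcal D_t\text{ for all }t\}$.

**Proposition 5.** *(a) $\mathbb EY\le3\|u\|$.*

*(b) For every sample, $\Delta\le28\|u\|+16\|\delta\|$.*

*(c) If $\|v\|\le1$, then $\mathbb E\|\delta\|\le27\|v\|$.*

*Proof.* Stages with $d_t=0$ contribute nothing to $u$ or $Y$, and are omitted when we bound $Y$. By (3), there is $\lambda\ge0$ with $\|u\|=\lambda+\sum_t\Phi_t$, where $\Phi_t=\sum_{r\le k_t}\varphi(d_t,\lambda p_{tr})$.

Convexity gives $\varphi(g,y)\le(g/d_t)\varphi(d_t,y)$ for $0\le g\le d_t$. The ordering of the scenarios gives $\varphi(d_t,\lambda p_{tr})\le\Phi_t/k_t$ for $r>k_t$. Thus every array with $0\le g_{tr}\le d_t$ satisfies
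$$\|g\|\le\lambda+\sum_t\Phi_t\Big(1+\frac{\sum_rg_{tr}}{k_td_t}\Big).\tag{6}$$
For $q_t\in\mathcal D_t$ and $g=|q-\hat p|$, we have $\sum_rg_{tr}\le2m_t$, where $m_t=\sum_r\min\{\hat p_{tr},d_t\}$. Since $N_t\hat p_{tr}$ is an integer,
$$\min\{\hat p_{tr},d_t\}\le d_t\min\{1,n_t\hat p_{tr}\}.\tag{7}$$

(a) By (7) and Jensen's inequality, $\mathbb Em_t\le k_td_t$. Now apply (6).

(b) We may assume $\|\delta\|\le1$. Let $I=\{(t,r):\hat p_{tr}>3p_{tr}\}$ and $Z=\sum_I\delta_{tr}$, and let $Z_t$ be the stage-$t$ part of $Z$. Since $\sum_Ip_{tr}\le Z$, the array $\mathbf 1_I/\max\{1,\sqrt Z\}$ belongs to $\Theta$. Hence $\min\{Z,\sqrt Z\}\le\|\delta\|$, which gives $Z\le\|\delta\|$.

Using (7) outside $I$, we get $m_t\le3k_td_t+\frac32Z_t$. So $g=g'+g''$, with nonnegative parts whose stage sums are at most $6k_td_t$ and $3Z_t$. By (6), $\|g'\|\le7\|u\|$, while $\|g''\|\le3Z$. Therefore $K\le7\|u\|+4\|\delta\|$, and Proposition 4 applies.

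(c) Take a minimizing set $S$ in (4) for $v$. Split the pairs with $r<R_t$ into the set $B$ of those outside $S$ with $N_tp_{tr}\ge1$, and the remaining set $S'$. On $S'\setminus S$ we have $v_{tr}=v_{tr}^2/p_{tr}$, and on $B$ we have $v_{tr}^2/p_{tr}=1/N_t$. Hence
$$\sum_{S'}v_{tr}\le2\|v\|+4\|v\|^2\le6\|v\|,\qquad\sum_B\frac1{N_t}\le4\|v\|^2 .$$
Let $\delta'$ and $\delta''$ be the restrictions of $\delta$ to $S'$ and $B$, each completed in coordinate $R_t$ so that every stage sums to zero. Then $\delta=\delta'+\delta''$.

Since $\mathbb E|\delta_{tr}|\le2v_{tr}$ for $r<R_t$, we have $\mathbb E\|\delta'\|\le24\|v\|$. The empirical mass of a set has variance at most its true mass divided by $N_t$, and $p_{tr}\le p_{tR_t}$. Therefore
$$\mathbb E\|\delta''\|^2\le\mathbb E\sum_{p_{tr}>0}\frac{(\delta''_{tr})^2}{p_{tr}}\le2\sum_B\frac1{N_t}\le8\|v\|^2 .$$
Adding the two bounds proves (c). ∎

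The next proposition shows that deviations of sizes $u$ and $v$ do occur.

**Proposition 6.** *(a) For $r<R_t$, $\Pr(|\delta_{tr}|\ge v_{tr}/2)\ge1/28$.*

*(b) Let $j_t=\lceil k_t/2\rceil$. Then $j_t<R_t$, and there are data-dependent $\hat q_t\in\mathcal D_t$ and $g_t\in[0,d_t]$ such that $\hat q_{tr}=\hat p_{tr}+g_t$ for $r\le j_t$ and $\mathbb Eg_t\ge d_t/37$.*

*Proof.* We drop the index $t$.

(a) Here $p_r\le1/2$. If $Np_r\le1/2$, then $|\delta_r|\ge p_r$ always. Otherwise $\sigma^2=Np_r(1-p_r)\ge1/4$, and $\mathbb E(N\delta_r)^4\le\sigma^2+3\sigma^4\le7\sigma^4$. By the Paley–Zygmund inequality, $(N\delta_r)^2\ge\sigma^2/2\ge Np_r/4$ with probability at least $1/28$.

(b) We have $R-j\ge\lfloor R/2\rfloor\ge R/3$, and we may assume $d>0$. For a random variable $\mu\ge0$ with positive mean and a number $m>0$, the Cauchy–Schwarz inequality gives
$$\mathbb E\min\{\mu,m\}\ge\mathbb E\frac{m\mu}{\mu+m}\ge\frac{m(\mathbb E\mu)^2}{\mathbb E\mu^2+m\,\mathbb E\mu}.\tag{8}$$
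For any set $I$ of scenarios, the variable $\mu=\sum_{r\in I}\min\{\hat p_r,d\}$ satisfies
$$\mathbb E\mu\ge\frac d3\sum_{r\in I}\min\{1,np_r\},\qquad\operatorname{Var}\mu\le d\,\mathbb E\mu .\tag{9}$$
The first bound holds because (8) gives $\mathbb E\min\{\hat p_r,d\}\ge dp_r/(p_r+1/N+d)$. The second holds because the summands lie in $[0,d]$ and have nonpositive covariances. Indeed, given one multinomial count, any other count is stochastically decreasing in it.

Take $I=\{r>j\}$. This set contains the most likely third of the scenarios, and $\sum_r\min\{1,np_r\}\ge k/2$. So $\mathbb E\mu\ge kd/18\ge jd/18$. Put $g=\min\{\mu,jd\}/j$. By (8) and (9),
$$\mathbb Eg\ge\frac{d\,\mathbb E\mu}{\mathbb E\mu+d+jd}\ge\frac d{37}.$$
To obtain $\hat q$, add $g$ to each of the first $j$ coordinates of $\hat p$. Remove the total $jg\le\mu$ from the others, taking at most $\min\{\hat p_r,d\}$ from coordinate $r$. ∎

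We also need two programs in $\mathfrak M$. Each has a parameter $\gamma\in(0,1/2]$ and a first-stage decision $\alpha\in[0,1]$.

**Rotation program.** The state is $y_t\in\mathbb C=\mathbb R^2$, with $y_0=1-\alpha$ and $y_t=(|\zeta_t|/\zeta_t)e^{i\theta_{t\xi_t}}y_{t-1}$. The cost is
$$\tfrac12+\gamma\alpha+\tfrac12\operatorname{Im}y_T=(1-\alpha)f_\theta+\alpha\big(\tfrac12+\gamma\big).$$

**Betting program.** Let $y_0=\alpha/2$, and carry $\alpha$ through the stages. At stage $t-1$, choose payoffs $w_t\in[0,\alpha]^{R_t}$ with $\sum_rp_{tr}w_{tr}=y_{t-1}$. At stage $t$, set $y_t=w_{t\xi_t}$. The cost is $y_T+(1-\alpha)(\frac12-\gamma)$. The attainable $y_T$ are exactly the functions $\alpha f$ with $0\le f\le1$ and $Pf=1/2$. To attain $\alpha f$, let $y_t$ be its integral over the later stages under $P$.

In both programs $h(x)=z+\gamma\alpha$. The polytope $\mathcal X$ is a segment in the first program and a pyramid with apex at $\alpha=0$ in the second. So all vertices have $\alpha\in\{0,1\}$, and the gap equals $\gamma$.

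**Theorem 1.** *The following statements hold for all $T$, $R_t$, $p_t$, $N_t$ and $d_t$, with $\varepsilon$ given by (5).*

*(i) $\mathbb E\Delta\le C\varepsilon$.*

*(ii) Suppose that the samples of different stages are independent, and let $N=\min_tN_t$. Then*
$$\Pr\big(\Delta>C(\varepsilon+\tau)\big)\le e^{-N\tau^2}\qquad(0<\tau\le1).$$
*Every program in $\mathfrak M$ with $\varepsilon\le c\gamma$ satisfies $\Pr(\hat U\subseteq U)\ge1-e^{-cN\gamma^2}$.*

*(iii) If $\varepsilon>0$, there is a program in $\mathfrak M$, not depending on the samples, with at most $\max_tR_t+2$ variables per stage and gap $\gamma\ge c\varepsilon$, such that with probability at least $c$,*
$$|\hat z-z|\ge\gamma\qquad\text{and}\qquad h(x)-z=\gamma\ \text{ for all }x\in\hat U.$$

*In particular,*
$$\sup_{\mathfrak M}\ \mathbb E|\hat z-z|\ \asymp\ \sup_{\mathfrak M}\ \mathbb E\max_{x\in\hat U}\big(h(x)-z\big)\ \asymp\ \varepsilon .$$

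*Proof.* The last display follows from (i), (iii) and Proposition 1. The bounds on $\Delta$ are trivial if $\|u+v\|>1$, so in (i) and (ii) we assume otherwise. Then (i) follows from Proposition 5(b) and (c).

For (ii), we use the inequality of Klein and Rio [11]. Let $Z$ be the supremum of a countable family of sums $\sum_ig_i(\chi_i)$, where the $\chi_i$ are independent and the summands are centered with values in $[-1,1]$. If every sum has variance at most $V$, then
$$\Pr(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{4\mathbb EZ+2V+3x}\Big).$$
The variable $Z=N\|\delta\|/2$ has this form with $V=N/4$. The family is indexed by a countable dense set of arrays with $|\theta|\in\Theta$, and a stage-$t$ sample $\chi$ contributes $\frac N{2N_t}(\theta_{t\chi}-\sum_rp_{tr}\theta_{tr})$. Taking $x=\mathbb EZ+8N\tau$ gives
$$\Pr\big(\|\delta\|\ge2\mathbb E\|\delta\|+16\tau\big)\le e^{-N\tau^2}.$$
Proposition 5 now yields the tail bound. The claim about $\hat U$ follows from Proposition 1, with $\tau$ a small multiple of $\gamma$.

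For (iii), put $L=\max\{1,\|u+v\|\}$, $b=\|u\|/L$ and $s=\|v\|/L$. Then $b,s\le1$ and $b+s\ge\varepsilon$. We use the following elementary fact twice: if $0\le W\le m$ and $\mathbb EW\ge\kappa m$, then $\Pr(W\ge\kappa m/2)\ge\kappa/2$. Let $c_1=1/112$, $c_0=c_1^2/24$ and $c_2=1/148$.

*Case 1: $b\le c_0s$.* Choose $a\in\Theta/L$ with $\sum a_{tr}v_{tr}=s$, and put $X=\sum a_{tr}|\delta_{tr}|$. Apply the elementary fact and Proposition 6(a) to $W=\sum a_{tr}v_{tr}\mathbf 1\{|\delta_{tr}|\ge v_{tr}/2\}$. Since $X\ge W/2$, we get $\Pr(X\ge c_1s)\ge c_1$. By Proposition 5(a) and Markov's inequality, $\Pr(Y/L>c_1s/4)\le c_1/2$.

Thus, with probability at least $c_1/2$, both $X\ge c_1s$ and $Y/L\le c_1s/4$. On this event take
$$\theta=-\frac{c_1s}{10X}\,a\operatorname{sign}(\delta).$$
Both parts of Proposition 3, with $\eta=1/10$ and $Q=\hat P$, give
$$\rho(f_\theta)\le\frac12-\frac{c_1s}{40}+\frac{c_1s}{80}=\frac12-2\gamma,\qquad\gamma:=\frac{c_1s}{160}.$$
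Although $\theta$ depends on the data, the betting program does not, and it can attain $f_\theta$. Its least robust cost for given $\alpha$ is affine in $\alpha$. This cost equals $z=\frac12-\gamma$ at $\alpha=0$ and is at most $\frac12-2\gamma$ at $\alpha=1$. Hence $\hat z\le z-\gamma$, and every robust solution has $\alpha=1$. Since $s\ge\varepsilon/2$, the claim follows.

*Case 2: $b>c_0s$.* By (3) and $k_t\le2j_t$, the array $d_t\mathbf 1\{r\le j_t\}$ has norm at least $\|u\|/2$. So there is $a\in\Theta/L$, supported on $\{r\le j_t\}$, with $b/2\le\sum a_{tr}d_t\le b$.

Put $G=\sum a_{tr}g_t\le b$ and $X=\sum a_{tr}|\delta_{tr}|$. Proposition 6(b) and the elementary fact give $\Pr(G\ge c_2b)\ge c_2$. Since $j_t<R_t$, we also have $\mathbb EX\le2s\le2b/c_0$. Hence, with probability at least $c_2/2$,
$$G\ge c_2b\quad\text{and}\quad X+G\le C_1b,\qquad C_1:=1+\frac4{c_0c_2}.$$

Fix $\eta=c_2/(20C_1)$ and the deterministic array $\theta=\eta a/C_1$. On the event above, Proposition 3(a) applies with $\Gamma\le\eta b$ to both $\hat P$ and $\hat Q=\otimes_t\hat q_t$. Subtracting the two estimates gives
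$$2(\hat Qf_\theta-\hat Pf_\theta)\ge\eta G/C_1-10\eta^2b\ge10\eta^2b .$$
As $\hat P,\hat Q\in\mathcal Q$, it follows that $\rho(f_\theta)+\rho(f_{-\theta})\ge1+5\eta^2b$.

Put $\gamma=\eta^2b$. For one fixed choice of sign, $\rho(f_{\pm\theta})\ge\frac12+2\gamma$ with probability at least $c_2/4$. On that event the corresponding rotation program has the unique robust solution $\alpha=1$, and $\hat z=z+\gamma$. Since $b\ge c_0\varepsilon/2$, this completes the proof. ∎

For a fixed instance with $d_t\to0$ and $N_t\to\infty$, Proposition 5(b) and the strong law give $\Delta\to0$ almost surely. This recovers the theorem of [8], and shows that $\hat U\subseteq U$ from some finite sample size on. When the instance varies, we obtain an exact criterion.

**Corollary 1.** *Let $T$, $R_t$, $p_t$, $N_t$ and $d_t$ vary arbitrarily along a sequence. Then $\hat z-z\to0$ in probability for every sequence of programs in $\mathfrak M$ if and only if*
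$$\sum_{t=1}^T\Big[\sum_{r\le k_t}\min\Big\{d_t,\frac{d_t^2}{p_{tr}}\Big\}+\sum_{r<R_t}\min\Big\{p_{tr},\frac1{N_t}\Big\}\Big]\to0,$$
*where the first minimum is $d_t$ if $p_{tr}=0$. The same criterion holds for $\max_{x\in\hat U}h(x)-z$.*

*Proof.* By Theorem 1, each convergence statement is equivalent to $\|u\|+\|v\|\to0$. For $w\ge0$, let $\Lambda(w)=\sum\min\{w_{tr},w_{tr}^2/p_{tr}\}$. By (4), $\|w\|\le\Lambda(w)+\sqrt{\Lambda(w)}$ and $\Lambda(w)\le2\|w\|+4\|w\|^2$. The displayed sum is $\Lambda(u)+\Lambda(v)$. ∎

As an illustration, suppose every stage has $R\ge4$ scenarios, $R$ even, with $N\ge R$ samples and radius $d\le1/R$. Then
$$\varepsilon\asymp\begin{cases}\min\{1,\ \sqrt T\,Rd+\sqrt{TR/N}\}&\text{if each }p_t\text{ is uniform},\\[2pt]\min\{1,\ TRd+\sqrt{TR/N}\}&\text{if each }p_t\text{ is uniform on half of the scenarios}.\end{cases}$$
Adding one-stage errors gives $T(Rd+\sqrt{R/N})$ in both cases. That bound misses the difference between the two cases, and loses a factor $\sqrt T$ in the first.

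## 3 Calibration of Ambiguity Sets

In this section, we ask how conservative RMSP must be if its value is to serve as an upper confidence bound.

### 3.1 Problem Formulation

Let $R_t=R$ and $N_t=N$, and let all samples be independent. We no longer order the scenarios. A *rule* maps the samples of all stages to nonempty compact convex sets $\mathcal D_1,\dots,\mathcal D_T$. As in [8], the rule does not depend on the program; for sets tailored to the costs, see [14]. A *box* is a set of distributions defined by a lower and an upper bound on each probability.

A rule is *$\beta$-certified* if $\Pr(\hat z\ge z)\ge1-\beta$ for every $p$ and every program in $\mathfrak M$. Its *conservatism* is $\sup_p\sup_{\mathfrak M}\mathbb E(\hat z-z)^+$. Let $\mathcal E$ be the event that $p_t\in\mathcal D_t$ for all $t$.

**Proposition 7.** *A rule is $\beta$-certified if and only if $\Pr(\mathcal E)\ge1-\beta$ for every $p$. On $\mathcal E$, we have $h(x)\le\hat z$ for all $x\in\hat U$.*

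*Proof.* On $\mathcal E$ we have $P\in\mathcal Q$, which gives sufficiency and the last claim. Conversely, consider the betting program with $\alpha$ fixed at $1$, so that $z=1/2$. If $p_t\notin\mathcal D_t$, strict separation gives $w\in[0,1]^R$ with $p_t\cdot w=1/2>\max_{q\in\mathcal D_t}q\cdot w$. The cost $w_{\xi_t}$ is attainable, so $\hat z<z$. ∎

### 3.2 Conservatism Analysis

The lower bounds use a hypercube prior, as in Assouad's method [20]. At each stage, select $J$ disjoint pairs of scenarios, each of total probability $m$. This gives $M=TJ$ pairs in all. Pair $i$ has probabilities $m(1\pm\nu\sigma_i)/2$, where $0<\nu\le1/2$ and the $\sigma_i$ are independent uniform signs. All other probabilities are fixed. We call the resulting array $p^\sigma$. Probabilities and expectations now include $\sigma$.

The likelihood factors over the pairs, so the signs are independent given the data. The posterior log-odds $\ell_i$ equal $\log\frac{1+\nu}{1-\nu}\le3\nu$ times the difference of the two counts of pair $i$. That difference has mean absolute value at most $Nm\nu+\sqrt{Nm}$. Hence
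$$\mathbb E|\ell_i|\le3\big(Nm\nu^2+\sqrt{Nm\nu^2}\big).\tag{10}$$

**Proposition 8.** *Let $\beta\le1/20$ and $\Pr(\mathcal E)\ge1-\beta$. Let $\mathcal C_i\subseteq\{\pm1\}$ be functions of the data such that $\sigma_i\in\mathcal C_i$ for all $i$ on $\mathcal E$. Let $W$ be the fraction of pairs with $\sigma_i=-1$ and $+1\in\mathcal C_i$. There is a universal $c_3>0$ such that $Nm\nu^2\le c_3\log(M/\beta)$ implies $\mathbb E[W\mathbf 1_{\mathcal E}]\ge1/10$.*

*Proof.* Let $I=\{i:+1\notin\mathcal C_i\}$, let $\pi_i$ be the posterior probability that $\sigma_i=+1$, and put $\Pi=\sum_{i\in I}\pi_i$. Given the data, $\mathcal E$ fails with probability at least $1-e^{-\Pi}\ge\frac12\min\{1,\Pi\}$. Thus $\mathbb E\min\{1,\Pi\}\le2\beta$.

Put $L=\log(M/(16\beta))$. Since $M/\beta\ge20$, we have $L\ge c\log(M/\beta)$. By (10), $\Pr(|\ell_i|>L)\le1/10$ if $c_3$ is small enough. If $|\ell_i|\le L$, then $\pi_i\ge e^{-L}/2=8\beta/M$. Therefore
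$$\frac{\mathbb E|I|}M\le\frac1{10}+\mathbb E\min\Big\{1,\frac\Pi{8\beta}\Big\}\le\frac1{10}+\frac14 .$$
It follows that $\mathbb E[W\mathbf 1_{\mathcal E}]\ge\frac12-\mathbb E|I|/M-\beta\ge\frac1{10}$. ∎

**Theorem 2.** *Let $T,N\ge1$, $R\ge4$ and $0<\beta\le1/20$. In each class below, the infimum of the conservatism over $\beta$-certified rules is $\asymp\min\{1,\mathcal R\}$.*

| | Class of ambiguity sets | $\mathcal R$ |
|---|---|---|
| (a) | Balls (1) with arbitrary data-dependent radii | $TR\sqrt{\log(T/\beta)/N}$ |
| (b) | Boxes | $\sqrt{TR\log(TR/\beta)/N}$ |
| (c) | All compact convex sets | $\sqrt{T(R+\log(T/\beta))/N}$ |

*The three rates are attained, respectively, by the sets of distributions $q$ satisfying*
$$\max_r|q_r-\hat p_{tr}|^2\le\frac{2\log(2T/\beta)}N,\tag{11a}$$
$$\max_r\big(\sqrt{q_r}-\sqrt{\hat p_{tr}}\big)^2\le\frac{2\log(2TR/\beta)}N,\tag{11b}$$
$$\sum_r\big(\sqrt{q_r}-\sqrt{\hat p_{tr}}\big)^2\le\frac{2(R+\log(T/\beta))}N.\tag{11c}$$

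*Proof.* **Upper bounds.** Massart [12] proved that an empirical distribution function deviates from the true one by more than $x$ with probability at most $2e^{-2Nx^2}$. Each $\delta_{tr}$ is a difference of two such deviations. So (11a) is certified, by a union bound and Proposition 7. If $d$ is its radius, Proposition 4 gives $\mathbb E\Delta\le4TR(d+N^{-1/2})$.

Agrawal [1] proved that $\mathbb Ee^{\lambda\,\mathrm{KL}(\hat p_t\|p_t)}\le(1-\lambda/N)^{-(R-1)}$ for $0\le\lambda<N$. Take $\lambda=N/2$, and recall that $\mathrm{KL}(\hat p_t\|p_t)\ge\sum_r(\sqrt{\hat p_{tr}}-\sqrt{p_{tr}})^2$. Markov's inequality and a union bound show that (11c) is certified. The same argument, applied to each scenario and its complement, certifies (11b).

Let $H(q,p)^2=\sum(\sqrt{q_{tr}}-\sqrt{p_{tr}})^2$. The coordinatewise inequality
$$|q-p|\le2\sqrt p\,|\sqrt q-\sqrt p|+(\sqrt q-\sqrt p)^2$$
gives $\|q-p\|\le2H+H^2$. By Proposition 4 and $\Delta\le1$,
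$$\Delta\le12\max_qH(q,p)\le12\max_qH(q,\hat p)+12H(\hat p,p),$$
where the maxima are over $q_t\in\mathcal D_t$. Since $\mathbb EH(\hat p,p)^2\le TR/N$, the upper bounds in (b) and (c) follow.

**A reduction for (b) and (c).** Fix a certified rule, and use the prior with $m=1/J$ and $\nu\le1/(2\sqrt T)$. Let $\omega$ be a sign array independent of $\sigma$ and the data. Suppose that on $\mathcal E$ we can choose $\sigma'$ with $p_t^{\sigma'}\in\mathcal D_t$ for all $t$, in such a way that
$$\mathbb E[W\mathbf 1_{\mathcal E}]\ge\frac1{10},\qquad W=\frac1{2M}\sum_i\omega_i(\sigma_i'-\sigma_i).\tag{12}$$
We claim that the conservatism is then at least $c\nu\sqrt T$.

Let $\eta=1/100$. Give $\theta$ the values $\pm\eta\omega_i/\sqrt T$ on pair $i$, and $0$ elsewhere. Consider the rotation program for $\theta$ and the true distribution $p^\sigma$, with $\alpha$ fixed at $0$. For $q=p^{\sigma'}$, we have $\Gamma\le2\eta\nu\sqrt T\le\eta$ and $\sum\theta_{tr}(q_{tr}-p_{tr}^\sigma)=2\eta\nu\sqrt T\,W$. By Proposition 3(a),
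$$\mathbb E(\hat z-z)^+\ge\eta\nu\sqrt T\ \mathbb E\big[(W-5\eta)\mathbf 1_{\mathcal E}\big]\ge\eta\nu\sqrt T/20 .$$
The program and the true distribution depend only on $(\sigma,\omega)$. Some fixed value of $(\sigma,\omega)$ therefore attains this bound, which proves the claim.

**Lower bound in (b).** Take $J=\lfloor R/2\rfloor$ and $\omega\equiv1$. Let $\mathcal C_i$ consist of the signs for which both probabilities of pair $i$ satisfy the bounds of the box. Obtain $\sigma'$ from $\sigma$ by setting $\sigma_i'=+1$ whenever $+1\in\mathcal C_i$. On $\mathcal E$, each $p_t^{\sigma'}$ lies in its box. Proposition 8 gives (12) for
$$\nu^2=\min\Big\{\frac1{4T},\frac{c_3J\log(TJ/\beta)}N\Big\},$$
and (b) follows.

**Lower bound in (c).** First take $J=1$, and let $\mathcal C_t$ consist of the signs whose stage-$t$ distribution lies in $\mathcal D_t$. The argument for (b) gives the lower bound $c\min\{1,\sqrt{T\log(T/\beta)/N}\}$.

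Next take $J=\lfloor R/2\rfloor$, $\nu^2=\min\{1/(4T),J/(16N)\}$, and $\omega$ uniform. By (10), $\mathbb E|\ell_i|\le1$. Let $\mathcal C_t\subseteq\{\pm1\}^J$ consist of the sign vectors whose distribution lies in $\mathcal D_t$. Write $\operatorname{dist}$ for the Hamming distance divided by $J$, with distance $1$ to the empty set. On $\mathcal E$, let $\sigma_t'$ be a point of $\mathcal C_t$ nearest to $\omega_t$. Then
$$W=\frac1T\sum_t\big[\operatorname{dist}(\omega_t,\sigma_t)-\operatorname{dist}(\omega_t,\mathcal C_t)\big].$$
Given the data, couple $\omega_t$ with a draw from the posterior of $\sigma_t$ so that coordinate $i$ differs with probability $|\pi_i-1/2|\le|\ell_i|/4$. Averaged over the data, the posterior draw lies outside $\mathcal C_t$ with probability at most $\beta$. Hence $\mathbb E\operatorname{dist}(\omega_t,\mathcal C_t)\le\frac14+\beta$, and
$$\mathbb E[W\mathbf 1_{\mathcal E}]\ge\frac{1-\beta}2-\frac14-\beta\ge\frac1{10}.$$
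This gives the lower bound $c\min\{1,\sqrt{TR/N}\}$. The two lower bounds together prove (c).

**Lower bound in (a).** Use one pair per stage, with $m=1/2$ and $\nu^2=\min\{1/4,c_3\log(T/\beta)/N\}$. Let $R'=\lfloor(R-2)/2\rfloor\ge R/5$ further scenarios have probability $1/(2R')$ each. At least $R'$ scenarios remain; they have probability zero, and we call them null.

Put $d=\nu/4$. A ball that contains both candidate distributions has radius at least $d$. By Proposition 8, the expected fraction of stages with $d_t\ge d$ is at least $1/10$.

Let $\mu_t=\sum_r\min\{\hat p_{tr},d\}$, and let $\bar\mu_t$ be its mean given $\sigma$. Since $Nd\ge c$, (9) gives $\bar\mu_t\ge c\min\{1,Rd\}$. Moreover,
$$\Pr(\mu_t<\bar\mu_t/80)\le1/20 .$$
This follows from $\mu_t\ge d$ when $\bar\mu_t\le80d$, and from (9) and Chebyshev's inequality otherwise. So the fraction $W'$ of stages with both $d_t\ge d$ and $\mu_t\ge\bar\mu_t/80$ has $\mathbb EW'\ge1/20$. At each such stage, $\mathcal D_t$ contains a distribution that gives the null scenarios total mass $\min\{\mu_t,R'd\}\ge c\min\{1,Rd\}$.

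Finally, consider the program with $y_0=1$, $y_t=y_{t-1}\mathbf 1\{\xi_t\text{ is not null}\}$, and cost $1-y_T$. It has $z=0$ and
$$\hat z\ge1-\exp\big(-cTW'\min\{1,Rd\}\big)\ge c'W'\min\{1,TRd\}$$
for a universal $c'>0$. Taking expectations proves (a). ∎

The sets (11b) are boxes. The reformulation in [8, 10] uses only lower and upper bounds on the probabilities, so it applies to them, and the resulting problem can still be solved by SDDP. Replacing the best balls (1) by these boxes reduces the sample size needed for a small conservatism $\epsilon$ from order $T^2R^2\log(T/\beta)/\epsilon^2$ to order $TR\log(TR/\beta)/\epsilon^2$. By (c), no other rule can save more than a further logarithmic factor.

## 4 Conclusion

In this paper, we replaced the qualitative convergence of RMSP to MSP by matching finite-sample bounds. One explicit quantity determines, up to universal constants, the worst-case error of the optimal value, the worst-case suboptimality of the robust policy, and the gap needed for exact recovery of optimal solutions. It also gives a necessary and sufficient condition for consistency over growing horizons and supports. Among certified ambiguity sets, $L_\infty$ balls need about the square of the optimal sample size in $T$ and $R$, while boxes scaled to the empirical probabilities are optimal up to a logarithm.
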